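# Self-Tuning Douglas–Rachford Splitting with $O(1/T)$ Rate over Unknown Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents minimizes a sum of private closed convex functions, which may be nonsmooth and may encode constraints. We assume that a primal–dual solution exists and that each agent can evaluate its proximal map. The agents broadcast synchronously over time-varying directed graphs that are strongly connected over bounded windows. They know their current out-degrees and nothing else about the network.

We give a single-loop method, with one proximal step per round, whose estimates converge to a common minimizer for every common penalty parameter. Its ergodic objective error and consensus violation are $O(1/T)$ after $T$ rounds. A second method achieves objective error and optimality residual $O(\tau/T)$, without ergodic averaging, once $T\ge c\tau\log^2(2\tau)$. Here $\tau$ is the unknown mixing time, and the bound has no other dependence on the network or the dimension. In the worst case, the order $\tau/T$ cannot be improved by methods that stay in the span of their oracle outputs. Both methods store and send a constant number of vectors.

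## I. Introduction

### A. Motivation

Makhdoumi and Ozdaglar [1] showed that agents can correct the asymmetry of a directed network with balancing weights that they learn while optimizing. For functions with bounded subgradients, their method has rate $O(\log T/\sqrt T)$, as does the corresponding method on undirected graphs.

On undirected graphs, agents that can take proximal steps do much better. The alternating direction method of multipliers (ADMM), a form of Douglas–Rachford splitting, has rate $O(1/T)$. It needs no smoothness, allows private constraints, and converges for any penalty without tuning to the network [2], [3].

We ask whether these properties survive when links are one-way. Balancing alone does not preserve them: the primal–dual dynamics used on undirected graphs can diverge on a balanced directed graph [4]. We show that they can be recovered if the agents also learn a step size.

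### B. Related Works and Contribution

**Undirected Graphs:** Besides ADMM, there are proximal gradient methods with network-independent step sizes [5] and parameter-free methods for smooth functions [6]. Communication lower bounds for nonsmooth problems appear in [7], [8]. Reference [9] gives optimal rates for Lipschitz functions on time-varying networks. It assumes balanced mixing matrices and a known network condition number.

**Directed Graphs:** Subgradient-push [10] has the same rate as [1] and allows time-varying graphs. The linear rates of gradient tracking [11], [12] require smoothness, strong convexity and a step size that is small relative to network constants. Reference [13] treats smooth functions with constraints on a fixed graph.

The ADMM-type methods of [14], [15] use consensus loops that lengthen over time, which costs at least a logarithmic factor in their round bounds. Finite-time exact averaging [16] avoids this loss, but needs a fixed graph and histories whose length can grow with the network.

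We prove three results, the first two under Assumptions 1 and 2 below.

1. A single-loop method converges, with ergodic rate $O(1/T)$, using no global information (Theorem 1). Its constant is polynomial in the number of agents, the mixing time $\tau$, the inverse of the smallest push-sum weight and the size of a solution.
2. A staged method, also using no global information, has non-ergodic rate $O(\tau/T)$ for $T\ge c\tau\log^2(2\tau)$ (Theorem 2).
3. The order $\tau/T$ is worst-case optimal among span methods, even on fixed graphs (Theorem 3). This adapts the constructions of [7], [8] to a graph of the type used in [17].

To our knowledge, the first two are the first dimension-free $O(1/T)$ round bounds for general closed convex functions on time-varying unbalanced graphs with a constant number of vectors per agent. This is so even among methods tuned to the network. Like ADMM, and unlike [1], they use a proximal oracle.

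The main idea is to make the *accumulated* averaging error small, so that errors cancel over time. We build on push-sum [18], higher-order dynamic consensus [19] and the virtual iterates of error feedback [20]. The step rule combines AdaGrad [21] with min-consensus on step sizes, as in [6]. The staged method uses the dual Halpern iteration of Yoon, Kim, Suh and Ryu [22]. We prove that this iteration tolerates our averaging errors and that agents can verify its output.

### C. Outline

Section II presents the model and the single-loop algorithm. Section III bounds the averaging error, and Section IV proves convergence. Section V gives the staged method and the lower bound. Section VI concludes.

### D. Basic Notations

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. For $\mathbf x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, let
$$\bar x=\frac1n\sum_i x_i,\qquad \langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i x_i'y_i,\qquad \|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle,\qquad \|\mathbf x\|_1=\frac1n\sum_i|x_i|.$$
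Thus $\|\mathbf x\|_1\le\|\mathbf x\|\le\sqrt n\|\mathbf x\|_1$. The consensus violation is $\|\mathbf x-\bar{\mathbf x}\|$, where $\bar{\mathbf x}=(\bar x,\dots,\bar x)$. Matrices of size $n\times n$ act on the agent index. The letter $c$ denotes absolute constants.

## II. Problem Setup and Algorithm

### A. Formulation

Agents $1,\dots,n$ solve
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
They share an arbitrary $\rho>0$, and agent $i$ can evaluate
$$\operatorname{prox}_i(z)=\arg\min_x\ \rho f_i(x)+\tfrac12|x-z|^2 .$$
Rounds are synchronous and arithmetic is exact. In round $t=0,1,\dots$, agent $i$ hears its in-neighbors $N_i^{\rm in}(t)$. It knows its out-degree $d_i^{\rm out}(t)$ before it broadcasts.

**Assumption 1 (Connectivity).** For some $B$, the union of the graphs of any $B$ consecutive rounds is strongly connected.

**Assumption 2 (Solvability).** Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. There are $x^*$ and $g_i^*\in\rho\,\partial f_i(x^*)$ with $\sum_ig_i^*=0$.

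Set $F(\mathbf x)=\frac1n\sum_if_i(x_i)$, $F^*=f(x^*)$, $\mathbf x^*=(x^*,\dots,x^*)$ and $\mathbf z^*=\mathbf x^*+\mathbf g^*$. The size of the solution is
$$R=\|\mathbf z^*\|=(|x^*|^2+\|\mathbf g^*\|^2)^{1/2}.$$

Let $C_{ij}(t)=1/(1+d_j^{\rm out}(t))$ for $j\in N_i^{\rm in}(t)\cup\{i\}$, and $C_{ij}(t)=0$ otherwise. This matrix is column stochastic, and multiplying by it takes one broadcast.

**Definition 1 (Mixing time).** The mixing time $\tau$ is the least positive integer such that every product $\Phi$ of $\tau$ consecutive matrices $C(t)$ satisfies $0<\Phi_{ij}\le2\Phi_{ik}$ for all $i,j,k$.

The agents have no identifiers and know no bound on $n$, $B$, $\tau$ or $R$.

### B. Algorithm

To any $\mathbf z$ we associate
$$x_i=\operatorname{prox}_i(z_i),\qquad g_i=z_i-x_i,\qquad v_i=x_i-g_i,\qquad r_i=x_i-\bar v. \tag{1}$$
Then $g_i\in\rho\,\partial f_i(x_i)$ and $r_i=x_i-\bar x+\bar g$, so
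$$\|\mathbf r\|^2=\|\mathbf x-\bar{\mathbf x}\|^2+|\bar g|^2. \tag{2}$$
We call $\|\mathbf r\|$ the *optimality residual*. If it vanishes, all $x_i$ equal one minimizer of $f$. The update $\mathbf z\leftarrow\mathbf z-\mathbf r$ is Douglas–Rachford splitting, equivalently consensus ADMM [23]. Its only nonlocal quantity is $\bar v$.

The agents estimate $\bar v$ as follows. They start from $w_i(0)=1$ and $\mathbf z(0)=\mathbf p(0)=\mathbf q(0)=\mathbf v(-1)=0$. In round $t$ they compute $\mathbf x(t)$ and $\mathbf v(t)$ from $\mathbf z(t)$ by (1), and then
$$\begin{aligned}
\mathbf w(t+1)&=C(t)\mathbf w(t),\\
\mathbf q(t+1)&=C(t)\big(\mathbf q(t)+\mathbf v(t)-\mathbf v(t-1)\big),\\
\mathbf p(t+1)&=C(t)\mathbf p(t)+\mathbf q(t+1),\\
h_i(t)&=x_i(t)-\Big(\frac{p_i(t+1)}{w_i(t+1)}-\frac{p_i(t)}{w_i(t)}\Big).
\end{aligned} \tag{3}$$
We call (3) the *tracker*. The ratio $p_i/w_i$ follows the running sum of $\bar v$, so $h_i$ estimates $r_i$. On a fixed graph, the numbers $w_i(t)/(1+d_i^{\rm out})$ converge to balancing weights in the sense of [1].

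**Algorithm 1.** Start from $a_i(-1)=b_i(-1)=1$. In each round, run (3) and set
$$\begin{aligned}
a_i(t)&=a_i(t-1)+|h_i(t)|^2,\\
b_i(t)&=\max\Big\{\sqrt{a_i(t)},\ \max_{j\in N_i^{\rm in}(t)\cup\{i\}}b_j(t-1)\Big\},\\
z_i(t+1)&=z_i(t)-h_i(t)/b_i(t).
\end{aligned} \tag{4}$$

A round takes one proximal step and one broadcast of two vectors and two scalars.

## III. Convergence of the Tracker

Assumption 1 holds throughout this section. Let $\delta=\inf_{i,t}w_i(t)\le1$.

**Lemma 1.** *We have $\tau<\infty$ and $\delta>0$. Let $\Phi$ be a product of at least $k\tau$ consecutive matrices, with $k\ge1$. If $\sum_ju_j=0$, and $\mathbf w$ is positive with sum $n$, then*
$$|[\Phi\mathbf u]_i|\le2^{-k}[\Phi\mathbf w]_i\,\|\mathbf u\|_1\quad\text{for all }i. \tag{5}$$

*Proof.* The diagonal of $C(t)$ is positive, and its positive entries are at least $1/n$. The set reached from any agent grows every $B$ rounds until it contains all agents. Hence every product of at least $nB$ consecutive matrices has all entries at least $n^{-nB}$. This gives $\delta\ge n^{-nB}$. It also shows that differences between columns contract by a fixed factor every $nB$ rounds, so $\tau<\infty$.

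Suppose $\Phi$ has exactly $\tau$ factors, and let $\nu_i=\min_j\Phi_{ij}$. Then
$$|[\Phi\mathbf u]_i|=\Big|\sum_j(\Phi_{ij}-\tfrac32\nu_i)u_j\Big|\le\tfrac12n\nu_i\|\mathbf u\|_1\le\tfrac12[\Phi\mathbf w]_i\|\mathbf u\|_1 .$$
Averaging over $i$ gives $\|\Phi\mathbf u\|_1\le\frac12\|\mathbf u\|_1$. Column stochastic matrices preserve sums and do not increase $\|\cdot\|_1$. For a longer product, apply the displayed bound to the last $\tau$ factors and the averaged bound to $k-1$ earlier groups. ∎

Define the accumulated error
$$e_i(t)=\frac{p_i(t)}{w_i(t)}-\sum_{s=0}^{t-1}\bar v(s).$$
Then $\mathbf e(0)=0$ and
$$\mathbf h(t)=\mathbf r(t)-\big(\mathbf e(t+1)-\mathbf e(t)\big). \tag{6}$$

We will also use the tracker with *block length* $m$. In that version, each $C(t)$ in (3) stands for the product of the matrices of the next $m$ rounds.

**Lemma 2.** *For any input sequence $\mathbf v(t)$,*
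$$\|\mathbf e(t+1)\|\le\sum_{\ell=1}^{t+1}\gamma_\ell\,\|\mathbf v(t+1-\ell)-\mathbf v(t-\ell)\|. \tag{7}$$
*For $m=1$, the coefficients $\gamma_\ell\ge0$ can be chosen with $\sum_\ell\gamma_\ell\le\Gamma:=7\sqrt n\,\tau^2/\delta$. For $m\ge11\tau$, one can take $\gamma_\ell=2\ell\,2^{-11\ell}$.*

*Proof.* Put
$$u_i(s)=v_i(s)-v_i(s-1)-w_i(s)\big(\bar v(s)-\bar v(s-1)\big).$$
Since $\sum_iw_i(s)=n$, these vectors sum to zero and $\|\mathbf u(s)\|_1\le2\|\mathbf v(s)-\mathbf v(s-1)\|$.

Let $\tilde q_i(t)=q_i(t)-w_i(t)\bar v(t-1)$ and $\tilde p_i(t)=w_i(t)e_i(t)$. Both vanish at $t=0$, and (3) gives
$$\tilde{\mathbf q}(t+1)=C(t)(\tilde{\mathbf q}(t)+\mathbf u(t)),\qquad \tilde{\mathbf p}(t+1)=C(t)\tilde{\mathbf p}(t)+\tilde{\mathbf q}(t+1).$$
With $\Phi(t:s)=C(t)\cdots C(s)$, it follows that
$$e_i(t+1)=\sum_{s=0}^t(t-s+1)\frac{[\Phi(t:s)\mathbf u(s)]_i}{[\Phi(t:s)\mathbf w(s)]_i}.$$
For $m\ge11\tau$, apply (5) with $k=11\ell$, where $\ell=t-s+1$.

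For $m=1$, (5) gives $\gamma_\ell=2\ell\,2^{-\lfloor\ell/\tau\rfloor}$ when $\ell\ge\tau$. The denominators are at least $\delta$, so we may take $\gamma_\ell=2\ell\sqrt n/\delta$ when $\ell<\tau$. These coefficients sum to at most $6\tau^2+\sqrt n\,\tau^2/\delta\le\Gamma$. ∎

## IV. Convergence of Algorithm

From now on, both assumptions hold.

### A. Preliminary Results

Let $\sigma=\|\mathbf v(0)\|$, where $v_i(0)=2\operatorname{prox}_i(0)$. The next lemma collects standard facts about the splitting.

**Lemma 3.** *Let $\mathbf z$ and $\mathbf z^\circ$ be arbitrary, with associated vectors (1).*

*(a) We have $|v_i-v_i^\circ|\le|z_i-z_i^\circ|$ and $\sigma\le2R$.*

*(b) We have $\langle\mathbf r,\mathbf z\rangle=\|\mathbf r\|^2+\langle\mathbf x,\mathbf g\rangle$, and*
$$\langle\mathbf r-\mathbf r^\circ,\mathbf z-\mathbf z^\circ\rangle=\|\mathbf r-\mathbf r^\circ\|^2+\langle\mathbf x-\mathbf x^\circ,\mathbf g-\mathbf g^\circ\rangle\ge\|\mathbf r-\mathbf r^\circ\|^2 .$$

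*(c) The number $\mu=\langle\mathbf x-\mathbf x^*,\mathbf g-\mathbf g^*\rangle\ge0$ equals $\langle\mathbf x,\mathbf g\rangle-\langle\mathbf z^*,\mathbf r\rangle$, and*
$$\langle\mathbf g^*,\mathbf r\rangle\le\rho\,(F(\mathbf x)-F^*)\le\mu+\langle\mathbf g^*,\mathbf r\rangle .$$

*Proof.* Monotonicity of $\partial f_i$ gives
$$|z_i-z_i^\circ|^2-|v_i-v_i^\circ|^2=4(x_i-x_i^\circ)'(g_i-g_i^\circ)\ge0 .$$
At $\mathbf z^*$ we have $\mathbf r=0$ and $\|\mathbf v\|=\|\mathbf x^*-\mathbf g^*\|=R$. Comparing $\mathbf z^*$ with $0$ gives $\sigma\le2R$.

For (b), expand $\langle\mathbf x-\bar{\mathbf x}+\bar{\mathbf g},\mathbf x+\mathbf g\rangle$, and do the same for differences.

For (c), note that $\langle\mathbf g^*,\mathbf x\rangle=\langle\mathbf g^*,\mathbf r\rangle$, $\langle\mathbf x^*,\mathbf g\rangle=\langle\mathbf x^*,\mathbf r\rangle$ and $\langle\mathbf x^*,\mathbf g^*\rangle=0$. This gives the formula for $\mu$. The two bounds are the subgradient inequalities at $\mathbf x^*$ and at $\mathbf x$. ∎

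### B. Convergence of Step Sizes

Let $b(t)=\max_ib_i(t)=\max_i\sqrt{a_i(t)}$, with $b(t)=1$ for $t<0$, and let $\beta(t)=1/b(t)$. We show that the errors caused by the network grow at most logarithmically in $b(t)$. This forces $b(t)$ to stay bounded.

Consider the virtual iterate $\mathbf y(t)=\mathbf z(t)-\beta(t-1)\mathbf e(t)$. By (4) and (6),
$$\mathbf y(t+1)=\mathbf y(t)-\beta(t)\mathbf r(t)+\boldsymbol\zeta(t), \tag{8}$$
where
$$\zeta_i(t)=\big(\beta(t-1)-\beta(t)\big)e_i(t)-\Big(\frac1{b_i(t)}-\frac1{b(t)}\Big)h_i(t).$$

**Lemma 4.** *Let $\Lambda=\Gamma(1+R)$. For Algorithm 1 there is $M$ with $R\le M\le c\Lambda\log\Lambda$ such that, for all $T$,*
$$b(T)\le1+5nM^2,\qquad \|\mathbf y(T)-\mathbf z^*\|\le M,\qquad\Big\|\sum_{t<T}\beta(t)\mathbf r(t)\Big\|\le2M,$$
$$\sum_{t<T}\beta(t)\Big(2\mu(t)+\tfrac12\|\mathbf r(t)\|^2\Big)\le M^2 .$$
*Moreover, $\sum_t\|\mathbf e(t)\|^2$ and $\sum_t\|\boldsymbol\zeta(t)\|$ are finite.*

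*Proof.* Fix $T\ge1$. Write $b=b(T-1)$ and $\mathcal E^2=\sum_{t\le T}\|\mathbf e(t)\|^2$. For every agent,
$$\sum_{t<T}|z_i(t+1)-z_i(t)|^2\le\sum_{t<T}\frac{a_i(t)-a_i(t-1)}{a_i(t)}\le2\log b .$$
Lemma 2, Lemma 3(a) and Young's convolution inequality then give
$$\mathcal E\le\Gamma\big(2R+\sqrt{2\log b}\big). \tag{9}$$

A value reaches every agent within $\tau$ rounds, so $b_i(t)\ge b(t-\tau)$. Since $|h_i(t)|\le b_i(t)$, the second term of $\zeta_i(t)$ has norm at most
$$1-\frac{b_i(t)}{b(t)}\le\log\frac{b(t)}{b(t-\tau)}.$$
The coefficients $\beta(t-1)-\beta(t)$ are nonnegative with sum at most one. Hence
$$\sum_{t<T}\|\boldsymbol\zeta(t)\|\le\mathcal E+\tau\log b. \tag{10}$$

Let $D_t=\beta(t)\big(2\mu(t)+\frac12\|\mathbf r(t)\|^2\big)$. By Lemma 3(b),
$$\langle\mathbf r(t),\mathbf y(t)-\mathbf z^*\rangle\ge\|\mathbf r(t)\|^2+\mu(t)-\|\mathbf r(t)\|\,\|\mathbf e(t)\| .$$
Using $\beta(t)\le1$ and $2\|\mathbf r\|\|\mathbf e\|\le\frac12\|\mathbf r\|^2+2\|\mathbf e\|^2$, we obtain
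$$\|\mathbf y(t)-\beta(t)\mathbf r(t)-\mathbf z^*\|^2+D_t\le\|\mathbf y(t)-\mathbf z^*\|^2+2\|\mathbf e(t)\|^2 .$$
Define $U_t\ge0$ by
$$U_t^2=\|\mathbf y(t)-\mathbf z^*\|^2+\sum_{s<t}D_s+2\sum_{s=t}^{T-1}\|\mathbf e(s)\|^2 .$$
The last inequality, (8) and the triangle inequality give
$$U_{t+1}\le U_t+\|\boldsymbol\zeta(t)\|. \tag{11}$$
Since $U_0\le R+\sqrt2\,\mathcal E$, it follows from (10) that
$$U_t\le M_T:=R+3\mathcal E+\tau\log b\qquad(t\le T).$$

In particular, $\sum_{t<T}\|\mathbf r(t)\|^2\le2bM_T^2$. By (4) and (6),
$$b^2\le1+n\sum_{t<T}\|\mathbf h(t)\|^2\le1+n(4bM_T^2+8\mathcal E^2),$$
so $b\le1+5nM_T^2$.

On the other hand, (9) gives $M_T\le7\Lambda(1+\log b)$. Since $n\le\Lambda^2$, we get
$$b\le1+245\Lambda^4(1+\log b)^2 .$$
As $\Lambda\ge7$, this implies $\log b\le c\log\Lambda$, uniformly in $T$.

Take $M=\sup_TM_T$. Summing (8) bounds $\|\sum_{t<T}\beta(t)\mathbf r(t)\|$ by $M+R+\mathcal E+\tau\log b\le2M$. The remaining claims follow from (9), (10) and $U_T\le M$. ∎

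### C. Consensus and Optimality Convergence

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with any $\rho>0$. Then all $x_i(t)$ converge to the same minimizer of $f$, and all step sizes $1/b_i(t)$ converge to the same positive number.*

*For every $T\ge1$, let $\hat{\mathbf x}=\frac1T\sum_{t<T}\mathbf x(t)$. Both the consensus violation of $\hat{\mathbf x}$ and $\rho\,|F(\hat{\mathbf x})-F^*|$ are at most*
$$\frac{c\,n\,\Lambda^4\log^4\Lambda}{T},\qquad\text{where }\Lambda=\frac{7\sqrt n\,\tau^2(1+R)}{\delta}.$$

*Proof.* By Lemma 4, $b(t)$ increases to a limit $b_\infty\le1+5nM^2$. Since $b(t-\tau)\le b_i(t)\le b(t)$, every $b_i(t)$ has the same limit.

Let $\hat{\mathbf r}=\frac1T\sum_{t<T}\mathbf r(t)$. Write $\mathbf r(t)=b(t)\cdot\beta(t)\mathbf r(t)$ and sum by parts. Lemma 4 gives
$$\|\hat{\mathbf r}\|\le\frac{4b_\infty M}{T},\qquad\sum_{t<T}\mu(t)\le\frac{b_\infty M^2}{2}.$$
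Identity (2) also holds for time averages, so the consensus violation is at most $\|\hat{\mathbf r}\|$. The subgradient inequality at $\mathbf x^*$, Jensen's inequality and Lemma 3(c) give
$$-R\|\hat{\mathbf r}\|\le\rho(F(\hat{\mathbf x})-F^*)\le\frac{b_\infty M^2}{2T}+R\|\hat{\mathbf r}\|.$$
This proves the rates.

Lemma 4 also shows that $\mathbf y(t)$ is bounded, $\mathbf y(t)-\mathbf z(t)\to0$ and $\mathbf r(t)\to0$. By continuity, any cluster point $\mathbf z^\circ$ of $\mathbf y(t)$ has zero residual. The proof of (11) therefore applies with $\mathbf z^\circ$ in place of $\mathbf z^*$, starting at any time $s$. For $t\ge s$, it gives
$$\|\mathbf y(t)-\mathbf z^\circ\|\le\|\mathbf y(s)-\mathbf z^\circ\|+\Big(2\sum_{k\ge s}\|\mathbf e(k)\|^2\Big)^{1/2}+\sum_{k\ge s}\|\boldsymbol\zeta(k)\| .$$
The right side tends to zero along a subsequence of $s$. Thus $\mathbf z(t)\to\mathbf z^\circ$, and continuity of the proximal maps finishes the proof. ∎

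## V. Optimal Convergence Rate: Choice of Block Length

The constant in Theorem 1 involves $1/\delta$, which can be exponential in $\tau$. We now replace its whole network dependence by a single factor $\tau$.

### A. A Run with Fixed Horizon

A *$(K,m)$-run* uses the tracker (3), freshly initialized and with block length $m$. In place of (4), it uses the dual Halpern update [22]:
$$\mathbf z(t+1)=\mathbf z(t)+\frac{K-t-1}{K-t}\big(\mathbf z(t)-\mathbf z(t-1)-\mathbf h(t)+\mathbf h(t-1)\big). \tag{12}$$
Here $0\le t\le K-2$ and $\mathbf z(-1)=\mathbf z(0)=\mathbf h(-1)=0$. The run takes $(K-1)m$ rounds and returns $\mathbf z=\mathbf z(K-1)$.

**Lemma 5.** *If $m\ge11\tau$ or $K=1$, the vectors (1) associated with the output satisfy*
$$K\langle\mathbf x,\mathbf g\rangle+\frac{K^2}4\|\mathbf r\|^2\le\frac{\sigma^2}8,\qquad\|\mathbf x\|^2+\|\mathbf g\|^2\le43K^4\sigma^2 .$$

*Proof.* If $K=1$, then $\mathbf x=-\mathbf g=\mathbf v(0)/2$ and $\|\mathbf r\|=\sigma/2$, so both claims hold.

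Let $K\ge2$. For $-1\le t\le K-2$, put $s_t=K-t$ and $\omega_t=1/(s_t(s_t-1))$. Then
$$\sum_{k=0}^t\omega_k=\frac1{s_t-1}-\frac1K,\qquad\omega_{t+1}-\omega_t=\frac{2\omega_t}{s_t-2}\le2\omega_t, \tag{13}$$
where the second relation is for $t\le K-3$. Unmarked sums below run over $0\le t\le K-2$. For a sequence $\mathbf u_t$, write $\|\mathbf u\|_\omega^2=\sum\omega_t\|\mathbf u_t\|^2$. Define
$$\Delta_t=\mathbf z(t+1)-\mathbf z(t),\qquad\phi_t=\mathbf h(t)-\mathbf r,\qquad S_t=\sum_{k=0}^t\omega_k\phi_k,\qquad A_t=S_t-\frac{\mathbf r}K,$$
with $S_{-1}=0$. Finally, let $\alpha=\|\phi\|_\omega$ and $\varepsilon^2=\sum\omega_t\|\mathbf e(t+1)\|^2$.

*Step 1: an identity.* Induction in (12) gives $\Delta_t=-\mathbf h(t)+(s_t-1)\sum_{k=0}^t\omega_k\mathbf h(k)$. By (13), this reads
$$\Delta_t=-\phi_t+(s_t-1)A_t. \tag{14}$$
Since $A_t-A_{t-1}=\omega_t\phi_t$, we have
$$-\langle A_t,\Delta_t\rangle=\binom{s_t-1}2\|A_t\|^2-\binom{s_t}2\|A_{t-1}\|^2+\frac{\omega_t}2\|\phi_t\|^2 .$$
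The first two terms telescope, with $s_{K-2}=2$ and $A_{-1}=-\mathbf r/K$. Therefore
$$\sum\omega_t\langle\phi_t,\mathbf z(t)-\mathbf z\rangle=-\sum\langle S_t,\Delta_t\rangle=\frac{\alpha^2}2-\frac{\langle\mathbf r,\mathbf z\rangle}K-\frac{K-1}{2K}\|\mathbf r\|^2. \tag{15}$$
This is a form of the identity behind the exact analysis in [22].

*Step 2: movement and tracking error.* Summation by parts gives
$$\sum\|S_t\|^2=\sum(s_t-1)\big(\|S_t\|^2-\|S_{t-1}\|^2\big)\le2\sum\frac{\|\phi_t\|\,\|S_t\|}{s_t}.$$
Since $1/s_t\le\sqrt{\omega_t}$, Cauchy–Schwarz yields $\sum\|S_t\|^2\le4\alpha^2$. As $\omega_t(s_t-1)^2\le1$, (14) implies
$$\|\Delta\|_\omega\le3\alpha+\|\mathbf r\|. \tag{16}$$

By (13), $\sqrt{\omega_t}\le2^\ell\sqrt{\omega_{t-\ell}}$. Also $\omega_{-1}\le K^{-2}$. Multiply (7) by $\sqrt{\omega_t}$, and use Lemma 3(a) and Young's inequality. With $W=3\alpha+\|\mathbf r\|+\sigma/K$, we obtain
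$$\varepsilon\le\Big(\sum_{\ell\ge1}2\ell\,2^{-10\ell}\Big)\Big(\|\Delta\|_\omega+\frac\sigma K\Big)\le\frac W{500}. \tag{17}$$

*Step 3: cancellation.* Let $\xi_t=\mathbf e(t+1)-\mathbf e(t)$. By (13), $\|\xi\|_\omega\le(1+\sqrt3)\varepsilon\le3\varepsilon$. Since $\mathbf e(0)=0$,
$$\sum_{k=0}^t\omega_k\xi_k=\omega_t\big(\mathbf e(t+1)-J_t\big),\qquad J_t=\sum_{k=0}^{t-1}\frac{\omega_{k+1}-\omega_k}{\omega_t}\,\mathbf e(k+1).$$
The coefficients in $J_t$ are nonnegative with sum at most one. Each index $k$ occurs for $s_k-2$ values of $t$. Jensen's inequality and (13) thus give $\|J\|_\omega^2\le2\varepsilon^2$. Consequently,
$$\Big|\sum\omega_t\langle\xi_t,\mathbf z(t)-\mathbf z\rangle\Big|=\Big|\sum\omega_t\langle\mathbf e(t+1)-J_t,\Delta_t\rangle\Big|\le3\varepsilon W. \tag{18}$$

*Step 4: conclusion.* By (6), $\mathbf r(t)-\mathbf r=\phi_t+\xi_t$. Lemma 3(b), (17) and (18) show that the left side of (15) is at least
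$$\|\phi+\xi\|_\omega^2-3\varepsilon W\ge\alpha^2-6\alpha\varepsilon-3\varepsilon W\ge\alpha^2-\frac{W^2}{100}.$$
We have $W^2\le11(\alpha^2+\|\mathbf r\|^2+\sigma^2/K^2)$. Substituting $\langle\mathbf r,\mathbf z\rangle=\|\mathbf r\|^2+\langle\mathbf x,\mathbf g\rangle$ in (15), we get
$$\frac{\langle\mathbf x,\mathbf g\rangle}K+\frac38\big(\alpha^2+\|\mathbf r\|^2\big)\le\frac{\sigma^2}{8K^2}. \tag{19}$$
This proves the first claim.

For the second, Lemma 3(a) gives $\|\mathbf v\|\le\|\mathbf z\|+\sigma$. Hence
$$-\langle\mathbf x,\mathbf g\rangle=\tfrac14(\|\mathbf v\|^2-\|\mathbf z\|^2)\le\tfrac12\sigma\|\mathbf z\|+\tfrac14\sigma^2 .$$
Since $\mathbf z=\sum\Delta_t$ and $\sum1/\omega_t\le K^3/3$, (16) and (19) yield
$$\|\mathbf z\|^2\le\frac{10K^3}3\big(\alpha^2+\|\mathbf r\|^2\big)\le5K^2\sigma\|\mathbf z\|+4K^2\sigma^2 .$$
So $\|\mathbf z\|\le6K^2\sigma$ and $\|\mathbf v\|\le7K^2\sigma$. It remains to use $\|\mathbf x\|^2+\|\mathbf g\|^2=\frac12(\|\mathbf z\|^2+\|\mathbf v\|^2)$. ∎

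### B. A Certificate of Accuracy

For any integer $K\ge1$ and any $\mathbf z$, define
$$\Psi(K,\mathbf z)=K\langle\mathbf x,\mathbf g\rangle+\frac{K^2}4\|\mathbf r\|^2-\sigma^2 .$$
This quantity involves neither $R$ nor $\tau$. Its sign certifies accuracy however $\mathbf z$ was produced.

**Lemma 6.** *If $\Psi(K,\mathbf z)\le0$, then $\|\mathbf r\|\le7R/K$ and $\rho\,|F(\mathbf x)-F^*|\le7R^2/K$.*

*Proof.* Put $u=K\|\mathbf r\|$. By Lemma 3(a) and (c),
$$-Ru\le K\langle\mathbf x,\mathbf g\rangle\le4R^2-u^2/4,$$
which implies $u\le7R$. Moreover, $\mu+\langle\mathbf g^*,\mathbf r\rangle=\langle\mathbf x,\mathbf g\rangle-\langle\mathbf x^*,\mathbf r\rangle$. Lemma 3(c) therefore gives
$$-Ru\le K\rho\,(F(\mathbf x)-F^*)\le4R^2-u^2/4+Ru\le5R^2 .\qquad∎$$

### C. Convergence Rate with Unknown Mixing Time

The agents work in stages $j=1,2,\dots$. Each holds a *record* $(K_i,z_i)$, initially $(1,0)$, and outputs $\operatorname{prox}_i(z_i)$. Set $\epsilon_j=2^{-4j-7}$.

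A *check* in stage $j$ proceeds as follows. Agent $i$ computes $x_i$ and $g_i$ from the record being checked, together with
$$\theta_i=K_i\,x_i'g_i+\frac{K_i^2}4|x_i|^2-|v_i(0)|^2+\epsilon_j(|x_i|^2+|g_i|^2).$$

For $2^j$ rounds, the agents apply the matrices $C(t)$ to $(\theta_i,x_i,g_i,1)$. Each then divides by the last component to get $(\tilde\theta_i,\tilde x_i,\tilde g_i)$. Agent $i$ *objects* if
$$\Theta_i=\tilde\theta_i+\frac{K_i^2}4\big(|\tilde g_i|^2-|\tilde x_i|^2\big)>0 .$$

For $2^j$ more rounds, the agents relay objections and the largest and smallest $K_i$ they have seen. An agent *accepts* if it knows of no objection and has seen only one value of $K$.

**Algorithm 2.** Stage $j$ lasts $5\cdot2^j$ rounds. Each agent does the following.

1. Check the stored record. If it is not accepted, reset it to $(1,0)$.
2. Set $K_i^+=\min\{4K_i,2^j\}$. Spend $2^j$ rounds on a $(K_i^+,2^j/K_i^+)$-run, obtaining $z_i^+$.
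3. Check $(K_i^+,z_i^+)$. If it is accepted, store it.

All horizons are powers of two, so the block lengths are integers. In early stages, agents may hold different horizons. Each then mixes in every round and takes proximal steps on its own schedule. The weights stay positive, so every operation is defined. The proof makes no use of the accuracy of these stages.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, for any $\rho>0$ and any $T\ge c\tau\log^2(2\tau)$, the output of Algorithm 2 after $T$ rounds satisfies*
$$\Big(\|\mathbf x-\bar{\mathbf x}\|^2+|\bar g|^2\Big)^{1/2}\le\frac{c\,\tau R}T,\qquad|F(\mathbf x)-F^*|\le\frac{c\,\tau R^2}{\rho\,T},$$
*where $g_i=z_i-x_i\in\rho\,\partial f_i(x_i)$.*

*Proof.* Call stage $j$ *reliable* if $2^j\ge(6j+12)\tau$. Let $j_0$ be the first reliable stage. All later stages are reliable, and $2^{j_0}=O(\tau\log(2\tau))$. In a reliable stage, relayed information reaches every agent. Hence all agents make the same decision, and they accept only records with a common horizon $K\le2^j$.

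Consider a record with such a common horizon, and let $\Omega=\|\mathbf x\|^2+\|\mathbf g\|^2$. By (2), exact averages would give $\Theta_i=\Psi+\epsilon_j\Omega$.

To bound the error, note that Lemma 3(a) gives
$$|v_i(0)|^2\le(|v_i|+|z_i|)^2\le4(|x_i|^2+|g_i|^2).$$
Thus $|\theta_i|\le5K^2(|x_i|^2+|g_i|^2)$. Apply (5) to the deviations from the mean. With $\eta=2^{-6j-12}$, we get
$$|\tilde\theta_i-\bar\theta|\le10\eta K^2\Omega,\qquad|\tilde x_i-\bar x|\le\eta\|\mathbf x\|,\qquad|\tilde g_i-\bar g|\le\eta\|\mathbf g\| .$$
The error in $\Theta_i$ is therefore at most $11\eta K^2\Omega\le\epsilon_j\Omega/2$. So
$$\Psi+\tfrac12\epsilon_j\Omega\le\Theta_i\le\Psi+\tfrac32\epsilon_j\Omega. \tag{20}$$

This has three consequences in reliable stages.

- An accepted record has $\Psi\le-\epsilon_j\Omega/2\le0$.
- An accepted record passes every later check, because $\epsilon_{j+1}=\epsilon_j/16$.
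- A record covered by Lemma 5 is accepted, because $\Theta_i\le\big(-\frac78+\frac32\cdot\frac{43}{128}\big)\sigma^2\le0$. This includes $(1,0)$.

Hence, at the end of each stage $j\ge j_0$, the agents hold a record with $\Psi\le0$ and a common horizon $K^{(j)}$. No record is reset after stage $j_0$, and $K^{(j)}$ is nondecreasing.

Let $\lambda_j=2^j/K^{(j)}$ and $j>j_0$. If $\lambda_{j-1}\ge22\tau$, the run in stage $j$ has block length $\lambda_{j-1}/2\ge11\tau$. It is accepted, so $\lambda_j=\lambda_{j-1}/2$. Otherwise, $\lambda_j\le2\lambda_{j-1}<44\tau$. Since $\lambda_{j_0}\le2^{j_0}$, induction gives
$$\lambda_j\le\max\{44\tau,\ 4^{j_0}2^{-j}\}.$$

The last stage $j$ completed by time $T$ satisfies $2^j>T/20$. If $T\ge c\tau\log^2(2\tau)$ with $c$ large enough, then $j\ge j_0$ and $\lambda_j\le44\tau$. Thus $K^{(j)}\ge T/(880\tau)$, and Lemma 6 completes the proof. ∎

**Remark 1.** If the agents know a bound $\hat\tau\ge\tau$, one $(K,11\hat\tau)$-run gives the bounds of Lemma 6 for every $K$. It uses $K$ proximal steps per agent.

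**Remark 2.** Except in statements about $F$, the proofs use only monotonicity. Convergence in Theorem 1, its consensus bound, and the residual bound in Theorem 2 therefore hold for finding a zero of a sum of maximal monotone operators, whenever one exists. Resolvents take the place of the proximal maps.

### D. A Matching Lower Bound

In a *span method*, each agent starts with the zero vector. Between rounds, it may form linear combinations of the vectors it holds. It may also apply to them its proximal map, with any penalty, or its minimum-norm subgradient. These operations may be repeated without limit. An agent may broadcast any scalars and any vectors it holds, and it outputs a vector it holds. Algorithms 1 and 2 are span methods.

**Theorem 3.** *For each $n=3p$ with $p\ge1$, there is a fixed strongly connected directed graph with $n-1\le\tau\le3n$ that has the following property. For every $T\ge n$, there are two problems in dimension $O(T/n)$, both with $R=1$, on which every span method behaves as follows after $T$ rounds.*

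*(a) In the first, each $f_i$ is $1$-Lipschitz, and $f(x_i)-F^*\ge\tau/(160T)$ for every $i$.*

*(b) In the second, each $f_i$ is the indicator of an affine set, and $\|\mathbf x-\bar{\mathbf x}\|\ge\tau/(160T)$ whenever $F(\mathbf x)<\infty$.*

*Proof.* Take the edges $i\to i+1$ for $i<n$ and $i\to1$ for $i>1$. The distance from $1$ to $n$ gives $\tau\ge n-1$. Since $C_{1j}\ge1/3$ for all $j$, two entries in one row of $C^{3n}$ differ by at most $(2/3)^{3n}\le3^{-n}$. Every entry is at least $3^{-n}$, since a walk can reach $i$ in its last $i$ steps by moving to $1$ and then forward. Hence $\tau\le3n$.

Let $d=2(\lfloor T/p\rfloor+1)\le36T/\tau$. Writing coordinates as superscripts, define
$$\mathcal A=\{x:x^1=d^{-1/2},\ x^2=x^3,\ \dots,\ x^{d-2}=x^{d-1}\},$$
$$\mathcal B=\{x:x^1=x^2,\ \dots,\ x^{d-1}=x^d\}.$$
Assign $\mathcal A$ to the first $p$ agents, $\mathcal B$ to the last $p$, and $\mathbb R^d$ to the rest. In (a), $f_i$ is the distance to the assigned set. In (b), it is the indicator of that set. In both cases, $x^*=d^{-1/2}(1,\dots,1)$ and $\mathbf g^*=0$ give $R=1$ and $F^*=0$.

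Each oracle answer is a linear combination of the query and its projection onto the agent's set. Let $E_l$ be the span of the first $l$ coordinate vectors. Projection onto $\mathcal A$ preserves $E_l$ for odd $l$, and projection onto $\mathcal B$ preserves it for even $l$. Each projection maps $E_l$ into $E_{l+1}$.

A new odd coordinate can therefore appear only in the first group. It must then travel to the last group, which takes at least $p$ rounds, before the next even coordinate can appear. Since $pd/2>T$, every vector held at time $T$ has $x^d=0$.

For such a vector, put $x^0=d^{-1/2}$. By Cauchy–Schwarz,
$$\operatorname{dist}(x,\mathcal A)^2+\operatorname{dist}(x,\mathcal B)^2\ge\frac12\sum_{l=1}^d(x^l-x^{l-1})^2\ge\frac1{2d^2}.$$
In (a), this gives $f(x)\ge1/(3\sqrt2\,d)$. In (b), each output in the first group is at distance at least $1/(\sqrt2\,d)$ from each output in the last group. Pairing the two groups gives $\|\mathbf x-\bar{\mathbf x}\|^2\ge1/(12d^2)$. Both claims follow from $d\le36T/\tau$. ∎

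For $1$-Lipschitz functions, $\frac1n\sum_if(x_i)\le F(\mathbf x)+2\|\mathbf x-\bar{\mathbf x}\|$. Thus, for $T\ge c\tau\log^2(2\tau)$, Theorem 2 with $\rho=1$ matches (b), and matches (a) on average over the agents, up to absolute constants. On this graph it gives rate $O(n/T)$, although the balancing weights of [1] differ by a factor of $2^{n-2}$.

## VI. Conclusion

Agents with proximal oracles can obtain the tuning-free convergence and $O(1/T)$ rate of ADMM on uniformly connected time-varying directed graphs, knowing only their out-degrees. A single loop suffices for this rate. A staged variant attains the worst-case optimal order $\tau/T$ after $O(\tau\log^2(2\tau))$ initial rounds.

The optimality is in terms of $\tau$, which can itself be exponential in $n$, and it is not a claim about each individual graph. It remains open whether the initial period can be reduced to $O(\tau)$, and whether a single loop without restarts can attain $O(\tau/T)$.
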